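# Near-Instance-Optimal One-Bit Estimation in a Sensor Network with Unknown Gaussian Scale Mixture Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many one-bit sensors are needed to estimate a position parameter θ ∈ [−R, R] within δ, with probability 0.9, separately for each i.i.d. noise law. To every symmetric unimodal density we attach an explicit number T, a sum of costs over the dyadic scales between δ and R. A gated form of adaptive quantization, which uses two thresholds per sensor and knows neither the density nor δ, succeeds with O(T) sensors. For every Gaussian scale mixture and δ ≤ 2⁻¹⁰R, we prove a converse that holds even if the density is known. Quantizers with at most two thresholds need Ω(T) sensors, and arbitrary one-bit quantizers need Ω(T/log log log(R/δ)). All constants are universal. As an application, suppose that each sensor has symmetric unimodal noise, whose variance is guaranteed to be at most 1 only with probability ε ≤ 1/2. In the same range of δ, the minimax number of sensors over all one-bit schemes is of order ε^(−4/3)(1 + δ⁻²) + ε⁻¹ log(R/δ). Single-threshold and non-interactive schemes need Ω(ε⁻²) sensors once R ≥ 2 + 3δ/ε.**

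***Index Terms*—Wireless sensor network, adaptive quantization, non-parametric estimation, instance optimality, heteroskedastic noise.**

## I. Introduction

Sensors in a large network are rarely of equal quality, and a sensor that takes one measurement may not know its own quality. The noise seen across the network is then a mixture over unknown noise levels. If each sensor can send only one bit, a scheme has to locate the parameter and find the informative part of the noise distribution at the same time.

Early non-parametric one-bit estimators used quantizers fixed in advance [1], [2]. Adaptive quantization (AQ) [3] instead moves a threshold by a fixed stepsize after each bit. Wang, Li, and Fang [4] showed that averaging these thresholds gives an estimator that uses only the symmetry of the noise. They left the stepsize as a tradeoff between transient and accuracy, and did not determine what any scheme can achieve. Later optimality results cover known log-concave densities [5], known shapes with unknown scale [6], [7], and worst cases over moment classes [8], [9]. Unequal sensors are treated in [10], where each sensor knows its noise level.

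Without quantization, unknown noise levels have been studied in [11]–[13]. In particular, Compton and Valiant [13] matched the lower bounds of Liang and Yuan [12] up to logarithms. Guarantees for each individual density are known for mixtures of a few symmetric log-concave laws, up to logarithms [14], and for symmetric log-concave laws, up to constants [15]. These estimators use the full observations.

Here we give such a guarantee for one-bit data, for all Gaussian scale mixtures. This class contains every independent random assignment of Gaussian noise levels, and includes the Laplace, logistic, and Student laws [16]. One scheme, given only R and the number of sensors, matches the best two-threshold scheme designed for the true density, up to a universal constant. Against arbitrary one-bit quantizers it loses at most a triple logarithm in R/δ. To our knowledge, no such characterization was previously available. The answer is a sum over scales, and the main step of the converse is to show that the costs of different scales add.

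Several ingredients are borrowed. Comparing two adjacent windows is the balance test of [13], and backtracking in a noisy search is due to [17]. The converse uses comparison with a reference model, as in [18], and change-of-measure bounds on sampling effort, as in [19].

Section II states the problem. Section III presents the estimator and the two main theorems. Section IV gives examples and comparisons, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

There are $N$ sensors, which observe

$$x_n=\theta+w_n,\qquad |\theta|\le R,\qquad n=1,\dots,N. \tag{1}$$

The $w_n$ are i.i.d. with an even density $f$ that is nonincreasing on $(0,\infty)$. We call such noise *symmetric unimodal*. No moments are assumed. The noise is a *Gaussian scale mixture* if $w=\sigma Z$, where $Z$ is standard normal and $\sigma>0$ is independent of $Z$, with an arbitrary distribution.

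Sensor $n$ broadcasts

$$b_n=\mathbf 1\{x_n\in A_n\}, \tag{2}$$

where the Borel set $A_n$ may depend on earlier bits and on shared randomness. The quantizer has *at most two thresholds* if $A_n$ or its complement is an interval. A scheme *has accuracy $\delta$* for $f$ if its estimate satisfies

$$P\{|\hat\theta-\theta|\le\delta\}\ge0.9\qquad\text{for all }|\theta|\le R. \tag{3}$$

Throughout, $c$ and $C$ denote positive universal constants. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both directions hold. The $\mathcal N(0,s^2)$ density is $\phi_s$.

## III. Proposed Non-Parametric Estimator

### A. The Cost of a Scale

By Khintchine's representation [20], we may write $w=aU$, with $U$ uniform on $[-1,1]$ and $a>0$ independent of $U$. Taking $f$ right-continuous on $(0,\infty)$, define

$$p(s)=P\{|w|\le s\},\qquad d(s)=P\{a\le s\}=p(s)-2sf(s). \tag{4}$$

Thus $p(s)$ is the mass in a window of half-width $s$, and $d(s)$ is the part of that mass above the level $f(s)$.

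To decide on which side of a threshold $t$ the parameter lies, AQ compares the two half-lines at $t$. A *gated* comparison uses only $(t-g,t]$ and $(t,t+g]$, and so ignores distant observations. If $|\theta-t|$ is about $r$ and the gate $g$ is a suitable multiple of $s$, the signal is at least of order $(r/s)d(s)$ and the variance is at most of order $p(s)$. This suggests the definitions

$$J(r)=\sup_{s\ge r}\frac{r^2}{s^2}\frac{d(s)^2}{p(s)},\qquad T=\sum_{k=0}^{L}\frac1{J(r_k)}, \tag{5}$$

where $r_k=2^{-k}R$ and $L=\lfloor\log_2(R/\delta)\rfloor$.

Call a scale $s$ *flat* if $d(s)\le p(s)/12$, and *sharp* otherwise.

*Lemma 1:* For symmetric unimodal noise,

$$\tfrac14J(r)\le J(r/2)\le2J(r),\qquad \tfrac1{32}p(r)^2\le J(r)\le p(r). \tag{6}$$

If $s$ is flat, then $p(s/2)\le\frac34p(s)$.

*Proof:* We have $d\le p$, and the functions $d$, $p$, and $s/p(s)$ are nondecreasing. This gives every inequality in (6) except $p(r)^2\le32J(r)$. For that one, use

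$$p(r)=\int_1^\infty d(rt)\,t^{-2}dt,\qquad d(rt)\le\min\{1,\ t^{3/2}\sqrt{J(r)p(r)}\}.$$

Splitting the integral at $t=2/p(r)$ gives $p(r)\le\sqrt{8J(r)}+p(r)/2$. Finally, a flat scale satisfies $p(s)-p(s/2)\ge sf(s)\ge p(s)/4$. ■

### B. Gated AQ

The network keeps a stack of triples $(\tau,r,M)$, consisting of a center, a radius, and a batch size. Every sensor can compute the stack from the broadcast bits. Initially it holds only the *root* $(0,R,\lfloor N/10^4\rfloor)$.

Let $K\ge2$ and $z\ge1$ be universal constants, chosen in Appendix A. A *round* acts on the top triple as follows, with $\lambda=\sqrt{z/M}$.

Step 1. For each $j\ge0$ with $2^j\le M$, put $s_j=2^{j+2}r$. Let $\lfloor2^{-j}M\rfloor$ sensors report whether $|x-\tau|\le s_j$, and as many report whether $|x-\tau|\le2s_j$. From the two frequencies $\hat q_j,\hat q_j'$, form

$$\hat Y_j=2^{-j}\Big(\sqrt{2\hat q_j}-\sqrt{\hat q_j'}\Big).$$

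Let $j^*$ maximize $\hat Y_j$. Set $\hat H=\max(\hat Y_{j^*},0)$ and $g=3s_{j^*}$.

Step 2. For $i=-6,\dots,6$, put $t_i=\tau+ir/4$. Use $M$ sensors for each of $(t_i,t_i+g]$ and $(t_i-g,t_i]$, obtaining frequencies $\hat q_+$ and $\hat q_-$. Mark $t_i$ *low* if $\sqrt{\hat q_+}-\sqrt{\hat q_-}>2\lambda$, and *high* if this difference is below $-2\lambda$.

Step 3. Suppose $\hat H\ge8\lambda$, and for some $|i|\le4$ the point $t_{i-2}$ is low and $t_{i+2}$ is high. For the first such $i$, push

$$\big(t_i,\ r/2,\ \lceil Kz/\hat H^2\rceil\big).$$

Otherwise remove the top triple, unless it is the root.

A round uses at most $30M$ sensors. When fewer remain, the scheme stops and outputs the center of the top triple.

*Theorem 1:* For every symmetric unimodal $f$ and every $0<\delta\le R$, gated AQ has accuracy $\delta$ whenever $N\ge CT$.

*Proof:* See Appendix A. ■

### C. Optimality for Each Noise Law

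*Theorem 2:* Let $f$ be a Gaussian scale mixture and let $\delta\le2^{-10}R$. Consider any scheme with accuracy $\delta$ for $f$. The scheme may depend on $f$ and $\delta$.

(a) If every quantizer has at most two thresholds, then $N\ge cT$.

(b) For arbitrary quantizers,

$$N\ge\frac{cT}{\log\log L}\qquad\text{and}\qquad N\ge c\left(\max_{0\le k\le L}\frac1{J(r_k)}+\frac{L}{p(R)}\right). \tag{7}$$

*Proof:* See Appendix B. ■

*Remark:* Theorem 2 needs some restriction on $f$ beyond unimodality. For uniform noise, $T$ grows like $\delta^{-2}$, whereas the edges of the density permit faster estimation [5]. We do not determine whether the factor $\log\log L$ in (7) is necessary.

## IV. Examples and Comparisons

For a Gaussian scale mixture, $a=\sigma\chi$, where $\chi$ is the norm of a standard normal vector in $\mathbb R^3$. Hence

$$p(s)\asymp E\min(1,s/\sigma),\qquad d(s)\asymp E\min(1,s^3/\sigma^3). \tag{8}$$

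For Gaussian noise with $\delta\le\sigma\le R$, this gives $T\asymp\log(R/\sigma)+\sigma^2/\delta^2$. The two terms correspond to the transient and convergent phases of AQ.

In general, no single scale accounts for $T$. Let $P\{\sigma\le s\}=\varepsilon\sqrt s$ for $s<1$, with the remaining mass at $\sigma=1$. Then $J(r)\asymp\varepsilon^2+r^2$ for $\varepsilon^2\le r\le1$. With $R=1$, $\delta=\varepsilon^2$, and small $\varepsilon$, each scale costs $O(\varepsilon^{-2})$, while $T\asymp\varepsilon^{-2}\log(1/\varepsilon)$.

Next consider a network in which only some sensors are reliable. Let $\mathcal P_\varepsilon$ consist of the densities $\varepsilon f_1+(1-\varepsilon)f_2$, where $f_1,f_2$ are symmetric unimodal and $f_1$ has variance at most 1.

*Corollary 1:* Let $0<\varepsilon\le1/2$ and $\delta\le2^{-10}R$. The least $N$ for which some one-bit scheme has accuracy $\delta$ throughout $\mathcal P_\varepsilon$ satisfies

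$$N\asymp\varepsilon^{-4/3}(1+\delta^{-2})+\varepsilon^{-1}\log(R/\delta). \tag{9}$$

Gated AQ attains this order without knowing $\varepsilon$. The lower bound holds already for Gaussian $f_1$ and $f_2$.

*Proof:* See Appendix C. ■

Write $m=\varepsilon N$ for the expected number of reliable sensors. If $m\ge C(N^{1/4}+\log(2+NR))$, one bit per sensor achieves error $O((N/m^4)^{1/6})$. This is the rate established up to logarithms in [12], [13] for unquantized data with a fixed number $m$ of reliable sensors, in the range $N^{1/4}\lesssim m\le N^{1-c}$.

If $m\le cN^{1/4}$, no one-bit scheme has accuracy $2^{-10}R$, however large $R$ is. Unquantized estimators continue to work far below this point [13].

Both the second threshold and the interaction are needed for (9).

*Proposition 1:* Let $0<\varepsilon\le1/2$ and $R\ge2+3\delta/\varepsilon$. Suppose a scheme has accuracy $\delta$ throughout $\mathcal P_\varepsilon$. If all its sets $A_n$ are half-lines, or if they do not depend on earlier bits, then $N\ge c\varepsilon^{-2}$.

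*Proof:* See Appendix C. ■

Thus AQ with any stepsize rule, and any non-interactive scheme, needs $m\gtrsim\sqrt N$ in this range. By contrast, interaction is unnecessary for order-optimal estimation under a known moment bound [9].

## V. Conclusion

For Gaussian scale mixtures, the sum (5) gives the number of sensors needed by two-threshold quantizers up to universal constants, and by arbitrary one-bit quantizers up to a triple logarithm. Gated AQ attains it without knowing the noise. For networks with a random fraction of reliable sensors, the bounds match up to constants over all one-bit schemes. Closing the triple-logarithmic gap for individual densities remains open.

## Appendix

### A. Proof of Theorem 1

*1) Population quantities.* Fix a triple $(\tau,r,M)$. Let $q_j,q_j',Y_j$ be the population versions of the quantities in Step 1, now defined for all $j\ge0$, and put $H=\sup_jY_j$.

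Suppose $|\theta-\tau|\le2r$, so that $|\theta-\tau|\le s_j/2$. We claim that

$$d(s_j/2)\le2q_j-q_j'\le d(5s_j/2). \tag{10}$$

Condition on $a$. The middle expression is at most 1. It equals 1 if $a\le s_j/2$, and 0 if $a\ge5s_j/2$. It is also nonnegative: either the support of $x$ covers $[\tau-s_j,\tau+s_j]$, in which case $q_j'\le2q_j$, or half of that support lies in this interval, in which case $q_j\ge1/2$. Averaging over $a$ proves (10).

Also $p(s_j/2)\le q_j\le q_j'\le p(5s_j/2)$. Therefore

$$\frac r{s_j}\frac{d(s_j/2)}{\sqrt{p(s_j)}}\lesssim Y_j\lesssim\frac r{s_j}\frac{d(5s_j/2)}{\sqrt{p(s_j)}}. \tag{11}$$

Every $s\ge r$ satisfies $2s\le s_j\le4s$ for some $j$. Hence

$$H\asymp\sqrt{J(r)}\qquad\text{whenever }|\theta-\tau|\le2r. \tag{12}$$

Now consider a comparison at $t$, and let $u=\theta-t$. By symmetry and unimodality, $q_+-q_-$ is zero or has the sign of $u$, even conditionally on $a$. If $a\le g-|u|$, its conditional absolute value is $\min(1,|u|/a)$. For $g=3s_j$ and $3r/8\le|u|\le5r/8$, we obtain

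$$|\sqrt{q_+}-\sqrt{q_-}|\gtrsim\frac r{s_j}\frac{d(5s_j/2)}{\sqrt{p(s_j)}}. \tag{13}$$

*2) One round.* For a frequency $\hat q$ based on $n$ trials,

$$P\{|\sqrt{\hat q}-\sqrt q|>\sqrt{y/n}\}\le2e^{-y}.$$

This follows from Chernoff's bound, since the binary relative entropy between $x$ and $q$ is at least $(\sqrt x-\sqrt q)^2$.

Use $y=2^jz$ at index $j$ in Step 1, and $y=z$ in Step 2. Call a round *regular* if none of these deviations occurs. Given the past, a round is regular with probability at least $1-\eta$, where $\eta=60e^{-z}$.

In a regular round, all marks are correct and $|\hat Y_j-Y_j|\le4\lambda$. Indices omitted from Step 1 have $Y_j\le\sqrt2/M\le4\lambda$. Thus $|\hat H-H|\le4\lambda$ whenever $|\theta-\tau|\le2r$.

Suppose a regular round pushes $(\tau',r/2,M')$. The marks imply $|\theta-\tau'|\le r/2$, so (12) applies. Since $\hat H\ge8\lambda$, we have $\hat H\asymp\sqrt{J(r)}\asymp\sqrt{J(r/2)}$. Consequently

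$$c_1Kz\le M'J(r/2)\le c_2Kz,$$

where $c_1,c_2$ are universal and do not depend on $K$ or $z$.

Call $(\tau,r,M)$ *good* if $|\theta-\tau|\le r$ and $c_1Kz\le MJ(r)\le c_2Kz$. Call the root good as well; it satisfies all but the last inequality when $N\ge CT$. All other triples are *bad*. We have shown that a regular round can push only a good triple.

At a good triple, (12) gives $H\gtrsim\sqrt K\lambda$. In a regular round, $\hat H\ge H-4\lambda$, and $Y_{j^*}\ge H-8\lambda$ when $\hat H>0$. Choose $|i|\le4$ with $|\theta-t_i|\le r/8$. If $K$ is a sufficiently large constant, then $\hat H\ge8\lambda$, and (11) and (13) show that the population gaps at $t_{i\pm2}$ exceed $4\lambda$. A regular round at a good triple therefore always pushes.

Fix this $K$. Every push, regular or not, satisfies $M'\le KM$ and $|\tau'-\tau|\le r$. Choose $z$ so large that $\rho=\eta/(1-\eta)$ is at most $\min\{1/(2K),1/100\}$.

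*3) Total cost.* Let the scheme run with an unlimited supply of sensors. Let $\Phi$ be the number of good triples on the stack minus the number of bad ones. A regular round increases $\Phi$ by 1, and any round decreases it by at most 1.

Hence $\Phi\to\infty$ almost surely, and $\rho^\Phi$ is a supermartingale. The probability that $\Phi$ ever falls $j$ below its current value is at most $\rho^j$. The probability that it is ever again at or below its current value is at most $\eta+\rho<1/2$.

Consider a round at a good triple of radius $r_k$. If $\Phi$ stays above its current value afterward, there is no further round at that radius. The expected number of rounds at good triples of radius $r_k$ is therefore at most 2.

Charge each round at a bad triple to the most recent round at the nearest good triple below it. Suppose there are $j$ bad triples above that good triple, whose batch size is $M$. Then $\Phi$ has fallen by $j$, and the round costs at most $30K^jM$. The expected number of such rounds per charged round is at most $2\rho^j$. Since $\rho K\le1/2$, a round at a good triple and all its charges have expected cost at most $90M$.

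Before a good triple of radius at most $r_{L+3}$ first appears, the expected cost is thus at most

$$\frac{180N}{10^4}+180c_2Kz\sum_{k=1}^{L+2}\frac1{J(r_k)}\le\frac N{20},$$

by (6), provided $N\ge CT$. With probability at least $0.95$, that triple appears before the scheme stops. It is later removed with probability at most $\rho$. While it remains, all centers above it are within $2r_{L+3}$ of its center. The final error is then at most $3r_{L+3}<\delta$. ■

### B. Proof of Theorem 2

Let $\theta$ be uniform on $[0,R)$. By fixing the shared randomness, we may assume that the scheme is deterministic and has average success probability at least $0.9$.

We use the *levels* $k=0,\dots,L'$, where $L'=L-6$, so that $r_k\ge64\delta$. Write $J_k=J(r_k)$ and $p_k=p(r_k)$. By (6), $T\asymp\sum_{k\le L'}1/J_k$. Let $v_k$ be the dyadic cell of length $r_k$ containing $\theta$.

Let $P_\theta$ be the law of an observation, and $P_{\theta,\sigma}=\mathcal N(\theta,\sigma^2)$. In the definitions below, $E$ averages over the mixing variable $\sigma$. Sums over $B$ run over $A$ and $A^c$, omitting Lebesgue-null sets.

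Since $P\{\chi\le1\}>1/6$,

$$P\{\sigma\le s\}\le6d(s),\qquad P\{\sigma\le2s\}\lesssim d(s). \tag{14}$$

We also have $p(s)\le P\{\sigma\le s\}+E[s/\sigma;\sigma>s]$, and $\phi_\sigma\ge(s/\sigma)\phi_s$ for $\sigma>s$. It follows that

$$f(y)\ge\tfrac12p(s)\phi_s(y)\quad\text{for all }y,\text{ if }s\text{ is flat}. \tag{15}$$

Call level $k$ flat or sharp according to the type of the scale $8r_k$. At a sharp level, (5) gives $J_k\gtrsim p_k$.

Call $k$ a *bottleneck* if $J_l\ge2^{-(l-k)}J_k$ for all $k<l\le L'$. For any $k$, a maximizer $l$ of $2^{-l}/J_l$ over $[k,L']$ is a bottleneck, and $1/J_k\le2^{-(l-k)}/J_l$. Hence

$$T\lesssim\sum_{k\text{ bottleneck}}\frac1{J_k}. \tag{16}$$

We will assign each query a nonnegative effort at each bottleneck. The efforts of one query sum to $O(1)$, while bottleneck $k$ requires total effort of order $1/J_k$.

*1) Wide noise components.* For a set $B$, put $\alpha_\sigma=P_{\theta,\sigma}(B)$ and $G=P_\theta(B)=E\alpha_\sigma$. Define

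$$X_k(B,\theta)=\frac{E[(r_k/\sigma)\alpha_\sigma^{3/4};\ \sigma>r_k]}{\sqrt{J_kG}}.$$

*Lemma 2:* For every $B$ and $\theta$, $\ \sum_{k\text{ bottleneck}}X_k(B,\theta)\lesssim1$.

*Proof:* Put $\kappa(s)=d(s)/\sqrt{p(s)}$. Fix $\sigma$, and let $k_0$ be the first bottleneck with $r_{k_0}<\sigma$, if one exists. For every $k\ge k_0$,

$$\frac{r_k}\sigma\kappa(\sigma)\le2^{-(k-k_0)}\sqrt{J_{k_0}}\le2^{-(k-k_0)/2}\sqrt{J_k}.$$

Summing over $k$, it suffices to prove

$$G^{-1/2}E[\alpha_\sigma^{3/4}/\kappa(\sigma)]\lesssim1. \tag{17}$$

For $P\in\{1,\frac12,\frac14,\dots\}$, consider the class of scales with $P/2<p(s)\le P$. By (14), $\sigma$ lies in this class with probability at most $6P$.

On the sharp scales of the class, $\kappa\gtrsim\sqrt P$. By Hölder's inequality, their contribution to (17) is at most a constant times

$$\frac{P^{1/4}\min(P,G)^{3/4}}{\sqrt{PG}}=\min\{(P/G)^{1/2},(G/P)^{1/4}\}. \tag{18}$$

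On the flat scales of the class, (15) gives $\alpha_\sigma\le\min(1,4G/P)$. By Lemma 1, these scales meet at most six intervals $(2^l,2^{l+1}]$. On each such interval, (14) gives $E[1/d(\sigma);\,2^l<\sigma\le2^{l+1}]\lesssim1$. Their contribution is therefore also bounded by a constant times (18).

The sum of (18) over $P$ is bounded. ■

*2) Narrow noise components.* Fix a level $k$ and its cell $v$, with length $r=r_k$ and midpoint $\tau$. Let $Q$ be the average of $P_{\theta'}$ over $\theta'\in v$. Put

$$S_\theta(B)=E[P_{\theta,\sigma}(B);\ \sigma\le r],$$

and let $\bar S(B)$ be its average over the cell.

If $\sigma>r$ and $\theta,\theta'\in v$, the Gaussian likelihood ratio differs from 1 by $O(r/\sigma)$ in $L^4(P_{\theta,\sigma})$. Hölder's inequality then gives

$$|P_{\theta',\sigma}(B)-P_{\theta,\sigma}(B)|\lesssim(r/\sigma)\alpha_\sigma^{3/4}.$$

Consequently, the squared Hellinger distance between the two laws of the bit satisfies

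$$h^2(A,\theta):=\sum_B\big(\sqrt{P_\theta(B)}-\sqrt{Q(B)}\big)^2\lesssim J_kV_k(A,\theta)+D_k(A,\theta), \tag{19}$$

where

$$V_k=\sum_BX_k(B,\theta)^2,\qquad D_k=\sum_B\frac{(S_\theta(B)-\bar S(B))^2}{P_\theta(B)+Q(B)}.$$

Call a bottleneck *admissible* if it is flat, or if the scheme uses at most two thresholds per sensor.

*Lemma 3:* For admissible $k$, there are nonnegative weights $\bar W_k(A)$ and $W_k(A,\theta)$ with the following properties. The first weight depends on $\theta$ only through $v_k$.

(i) The average of $D_k(A,\theta)$ over $\theta\in v$ is $O(J_k\bar W_k(A))$.

(ii) For every permitted $A$ and every $\theta$, $\ \sum_kW_k(A,\theta)\lesssim1$.

(iii) For fixed permitted sets $A_1,\dots,A_t$ and $\theta$ uniform on $v$, with probability at least $0.96$,

$$\sum_nW_k(A_n,\theta)\ge\frac1{200}\sum_n\bar W_k(A_n).$$

*Proof:* For a flat level, define

$$\bar W_k=\sum_B\frac{p_k}{Q(B)}\int_B\phi_{2r}(x-\tau)\,dx,$$

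$$W_k=\sum_B\frac{p_k}{P_\theta(B)}\int_{B\cap\{|x-\theta|\ge r/200\}}\phi_{2r}(x-\tau)\,dx.$$

For $\sigma\le r$, the cell average of $\phi_\sigma(x-\theta')$ is $O(\phi_{2r}(x-\tau))$. Indeed, it is always at most $1/r$, and for $|x-\tau|>2r$ it is at most $\phi_r(3(x-\tau)/4)$.

Since $S_\theta(B)\le P\{\sigma\le r\}\le6d(r)$, the cell variance of $S_\theta(B)$ is at most

$$6d(r)\bar S(B)\lesssim d(r)^2\int_B\phi_{2r}(x-\tau)\,dx.$$

Now (i) follows from $d(r)^2\le J_kp_k$.

For (ii), put $y=x-\theta$. Since $|\theta-\tau|\le r/2$, (15) gives

$$p_k\phi_{2r}(x-\tau)\lesssim\frac r{|y|}\,p(8r)\phi_{8r}(y)\lesssim\frac r{|y|}f(y).$$

The sum over levels with $r_k\le200|y|$ is $O(f(y))$. Integrating over $B$ and dividing by $P_\theta(B)$ proves (ii) for the flat levels.

For (iii), regard $\sum_n\bar W_k(A_n)$ as the total mass of a measure on triples $(n,B,x)$. Discard a triple if $|x-\theta|<r/200$ or $P_\theta(B)>100Q(B)$. Each triple is discarded with probability at most $0.02$. By Markov's inequality, at least half the mass remains with probability at least $0.96$. This proves (iii).

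For a sharp admissible level, let $e$ range over the at most two thresholds of $A$. Define

$$\bar W_k=\sum_e\min\Big(1,\frac r{|e-\tau|}\Big),$$

and obtain $W_k$ by keeping only the terms with $|e-\theta|\ge r/200$. Gaussian tail bounds give

$$D_k\le\sum_B|S_\theta(B)-\bar S(B)|\lesssim P\{\sigma\le r\}\bar W_k\lesssim J_k\bar W_k,$$

which proves (i). Each retained term is $O(r_k/|e-\theta|)$, so the sum over levels is bounded, proving (ii). The same discarding argument proves (iii). ■

*3) The costs add.*

*Lemma 4:* $\ \sum_{k\text{ admissible}}1/J_k\lesssim N$.

*Proof:* Fix an admissible $k$. Let $\mathbb P$ be the joint law of $\theta$ and the bits. Define $\mathbb Q$ using the same prior, but generating bit $n$ with probability $Q(A_n)$ of being 1. Under $\mathbb Q$, the parameter is independent of the bits given $v_k$.

Fix a small constant $\gamma\in(0,1)$. Let $\bar\nu$ be the largest $t\le N$ such that

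$$\sum_{n\le t}\bar W_k(A_n)\le\gamma/J_k.$$

Let $\nu$ be the largest $t\le\bar\nu$ such that also $\sum_{n\le t}V_k(A_n,\theta)\le\gamma/J_k$. Each $A_n$ is determined by earlier bits, so these are stopping times in the filtration that includes $\theta$. Moreover, $\bar\nu$ depends only on $v_k$ and the bits. By (19) and Lem. 3(i),

$$E_{\mathbb Q}\sum_{n\le\nu}h^2(A_n,\theta)\lesssim\gamma. \tag{20}$$

Let $B_n\in\{A_n,A_n^c\}$ be the set indicated by bit $n$, and put

$$\xi_n=\sqrt{P_\theta(B_n)/Q(B_n)}-1.$$

Under $\mathbb Q$, its conditional mean is $-h^2/2$ and its conditional second moment is $h^2$. By (20), both $\sum_{n\le\nu}\xi_n$ and $\sum_{n\le\nu}\xi_n^2$ are $O(\sqrt\gamma)$ in $L^1(\mathbb Q)$.

Choose $\gamma$ so that both have absolute value at most $0.1$ with probability at least $0.95$. On that event, $\log(1+\xi_n)\ge\xi_n-\xi_n^2$, and so the likelihood ratio $\prod_{n\le\nu}(1+\xi_n)^2$ is at least $1/2$. Every event $\mathcal E$ determined at time $\nu$ therefore satisfies

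$$\mathbb P(\mathcal E)\ge\tfrac12(\mathbb Q(\mathcal E)-0.05). \tag{21}$$

Take $\mathcal E$ to be the union of $\{\nu=N,\ |\hat\theta-\theta|>\delta\}$ and

$$\mathcal E'=\Big\{\nu<N,\ \sum_{n\le\nu+1}(V_k+W_k)(A_n,\theta)\ge\frac\gamma{200J_k}\Big\}.$$

Under $\mathbb Q$, the estimate is within $\delta$ with probability at most $2\delta/r_k\le1/32$. If $\nu<N$ and $\mathcal E'$ fails, then $\nu=\bar\nu$ and the inequality in Lem. 3(iii) fails for $A_1,\dots,A_{\bar\nu+1}$. Conditionally on $v_k$ and the bits, this has probability at most $0.04$.

Thus $\mathbb Q(\mathcal E)\ge0.92$, and (21) gives $\mathbb P(\mathcal E)>0.4$. Since the scheme fails with probability at most $0.1$, we get $\mathbb P(\mathcal E')>0.3$. Hence

$$E_{\mathbb P}\sum_{n\le N}(V_k+W_k)(A_n,\theta)\gtrsim1/J_k.$$

The law $\mathbb P$ is the same for all $k$. Summing and applying Lem. 2 and Lem. 3(ii) proves the claim. ■

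With at most two thresholds, every bottleneck is admissible. Lemma 4 and (16) prove part (a). For arbitrary quantizers, they give

$$T\lesssim N+\sum_{k\le L'}1/p_k. \tag{22}$$

*4) Sharp levels with arbitrary quantizers.*

*Lemma 5:* Let $k_1,\dots,k_t\le L'$ be levels whose values $P_i=p_{k_i}$ lie in distinct intervals $(2^{-l-1},2^{-l}]$. Then

$$\sum_{i=1}^t\frac{L'-k_i+1}{P_i}\lesssim N\log(et).$$

*Proof:* Given $v_k$, the estimate identifies $v_{k+1}$ with error probability at most $0.1+1/32$. Fano's inequality and the chain rule for mutual information yield

$$I(\theta;b_1,\dots,b_N\mid v_{k_i})\gtrsim L'-k_i+1. \tag{23}$$

Fix a sensor $n$ and one of its two output sets $B$. Put $G=P_\theta(B)$ and

$$g_i=E_{\mathbb P}[G\mid v_{k_i},b_1,\dots,b_{n-1}].$$

The mutual information in (23) is the sum, over $n$ and $B$, of $E_{\mathbb P}\psi(G,g_i)$, where

$$\psi(G,g)=G\log(G/g)-G+g\le(G-g)^2/g.$$

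Two translates of $f$ at distance $u$ have total variation distance $p(u/2)$. Thus $|G-g_i|\le P_i$.

On $\{g_i>2P_i\}$, we have

$$\psi(G,g_i)/P_i\le2(P_i/G)\mathbf 1\{G\ge P_i\}.$$

The sum of these bounds over $i$ is $O(1)$.

On $\{g_i\le2P_i\}$, we have $G\le3P_i$. Put

$$\beta_i=\frac{E_{\mathbb P}[g_i;\ g_i\le2P_i]}{3P_i}\le E_{\mathbb P}\Big[\frac G{3P_i};\ G\le3P_i\Big].$$

Then $\sum_i\beta_i\lesssim1$. Conditioning and concavity give

$$E_{\mathbb P}[\psi(G,g_i);\,g_i\le2P_i]\le E_{\mathbb P}\Big[g_i\log\frac{3P_i}{g_i};\,g_i\le2P_i\Big]\le3P_i\beta_i\log\frac1{\beta_i}.$$

Finally, $\beta\log(1/\beta)\le\beta\log t+1/t$. Therefore $\sum_iE_{\mathbb P}\psi(G,g_i)/P_i\lesssim\log(et)$. Sum over $n$ and $B$, and use (23). ■

Levels with $p_k>Lp_{L'}$ contribute at most $1/p_{L'}$ to the sum in (22). The remaining values of $p_k$ meet at most $\log_2L+2$ dyadic intervals. Apply Lemma 5 to the first level in each of these intervals. This gives

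$$\sum_{k\le L'}1/p_k\lesssim N\log\log L,$$

and the first inequality in (7) follows.

With $t=1$, Lemma 5 gives $N\gtrsim L/p(R)$, and also $N\gtrsim1/p_k$ for every level. The maximum of $1/J_k$ over $k\le L'$ is attained at a bottleneck. It is $O(N)$ by Lemma 4 if that bottleneck is flat, and by $J_k\gtrsim p_k$ if it is sharp. By (6), the same bound extends to $k\le L$. ■

### C. Proofs of Corollary 1 and Proposition 1

*1) Corollary 1, upper bound.* For the component $f_1$, we have $Ea^2\le3$, so $P\{a\le2\}\ge1/4$. The mixture therefore has $d(r)\ge\varepsilon/4$ for $r\ge2$. For these $r$, (5) and (6) give

$$\frac1{J(r)}\lesssim\min\Big\{\frac1{p(r)^2},\frac{p(r)}{\varepsilon^2}\Big\}\le\varepsilon^{-4/3}. \tag{24}$$

Along the flat scales $r_k\ge2$, the values $p(r_k)$ decrease geometrically, by Lemma 1. Splitting at $p=\varepsilon^{2/3}$ shows that their total cost is $O(\varepsilon^{-4/3})$.

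Each sharp scale $r_k\ge2$ costs at most $12/d(r_k)\le48/\varepsilon$.

For $r<2$, we have $J(r)\ge(r/2)^2J(2)\gtrsim r^2\varepsilon^{4/3}$. These scales cost $O(\varepsilon^{-4/3}\delta^{-2})$ in total. Now apply Theorem 1.

*2) Corollary 1, lower bound.* Take $f=\varepsilon\phi_1+(1-\varepsilon)\phi_\sigma$, with $\sigma$ deterministic. If $\sigma\ge R/\varepsilon$, then $p(R)\le2\varepsilon$, and (7) gives $N\gtrsim L/\varepsilon$.

Next put $r=r_L$, $t=\max(1,r)$, and $\sigma=t\varepsilon^{-2/3}$. By (8),

$$d(s)\lesssim\varepsilon\min(1,s^3)+\min(1,s^3/\sigma^3),\qquad p(s)\gtrsim\min(1,s/\sigma).$$

Substitution in (5) yields

$$\sqrt{J(r)}\lesssim r\varepsilon\sqrt\sigma\,t^{-3/2}+r/\sigma=2(r/t)\varepsilon^{2/3}.$$

Since $r\asymp\delta$, (7) gives $N\gtrsim\varepsilon^{-4/3}(1+\delta^{-2})$. ■

*3) Proposition 1.* Use the same mixture with $\sigma=2+\delta/\varepsilon$. For an output set $B$, write $\alpha(\theta)=P_{\theta,1}(B)$ and $\alpha_0(\theta)=P_{\theta,\sigma}(B)$. The squared Hellinger distance between the laws of a bit under $P_\theta$ and $P_{\theta,\sigma}$ is at most

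$$\varepsilon^2\sum_B\frac{(\alpha-\alpha_0)^2}{\alpha_0}\le\varepsilon^2\sum_B\Big(\frac\alpha{\alpha_0}+1\Big). \tag{25}$$

The squared Hellinger distance between $P_{\theta,\sigma}$ and $P_{\theta+3\delta,\sigma}$ is $O(\varepsilon^2)$.

For a half-line, $\alpha/\alpha_0\le2$: either $\alpha_0\ge1/2$, or $\alpha\le\alpha_0$. By the triangle inequality, every such bit has squared Hellinger distance $O(\varepsilon^2)$ between the parameters $\theta$ and $\theta+3\delta$. Iterating the conditional Hellinger affinities bounds the squared distance between the transcripts by $O(N\varepsilon^2)$.

For an arbitrary fixed set, $\alpha_0=\alpha*\phi_{\sqrt{\sigma^2-1}}$. On any interval $I$ of length $\sigma$, this gives $\alpha_0\gtrsim\sigma^{-1}\int_I\alpha$. The average of $\alpha/\alpha_0$ over $I$ is therefore bounded. Averaging (25) over $\theta\in[0,\sigma]$ and the shared randomness gives the same transcript bound for a non-interactive scheme, at some $\theta\in[0,\sigma]$.

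In both cases, $\theta$ and $\theta+3\delta$ can be taken in $[-R,R]$. Accuracy $\delta$ requires their transcripts to have total variation distance at least $0.8$. Hence $N\varepsilon^2\gtrsim1$. ■
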